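\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{How Far Two Selection Conditions Extend\\ in Undiscounted Ramsey Problems\\ with Several Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two conditions proposed by Belyakov for selecting the optimum among admissible solutions of the maximum principle are studied. The first is the Arrow--Shell transversality condition restricted to such solutions, and the second is maximality of current utility. The setting is the undiscounted Ramsey problem with $n$ goods, separate strictly concave technologies, and a concave utility whose demand elasticities obey uniform bounds that make all goods normal. If the goods are substitutes, both conditions are necessary for every $n$. For two goods, the second condition is necessary for all technologies only in this case. The first condition is not necessary in general, and its exact domain of validity is found for CES utility (assuming convex marginal products at unit elasticity). For Cobb--Douglas utility with risk aversion $\theta$, and Cobb--Douglas technologies with common exponent $\alpha$ and depreciation rates $\delta_i$, it is necessary for all expenditure shares if and only if $(1-\theta)(\delta_{\max}/\delta_{\min})^2\le\alpha^{-1/(1-\alpha)}-1$.
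\end{abstract}

\section{Introduction}\label{sec:intro}

In models of economic growth the maximum principle on an infinite horizon \cite{Halkin} usually has a continuum of admissible solutions, which we call \emph{extremals}. A further condition is needed to find the optimal one. Ramsey's problem without discounting \cite{Ramsey} is a hard test for such conditions. Along its optimal trajectory $\hat x$ the adjoint variable $\hat\psi$ has a positive limit, the functional may diverge, so that the theorem of \cite{Michel} does not apply, and the Cauchy-type formula of \cite{ABK} gives the wrong value $\hat\psi=0$.

Shell \cite[Lecture III]{Shell}, referring to a related conjecture of Arrow, proposed the condition
\begin{equation}\label{eq:Shell}
 \limsup_{t\to\infty}\langle\hat\psi(t),x(t)\rangle\ \ge\ \liminf_{t\to\infty}\langle\hat\psi(t),\hat x(t)\rangle
\end{equation}
for all admissible trajectories $x$. Belyakov \cite{B15} noticed that it also fails in Ramsey's problem. He suggested that it could hold when $x$ ranges only over extremals, and observed in two examples that this restriction repairs it. Below, (\ref{eq:Shell}) is always understood in this restricted sense.

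A second condition is stated in \cite[Corollary 3]{B15}, see also \cite{B19}, for a one-dimensional autonomous state equation and an integrand $g$ that does not depend on the state:
\begin{equation}\label{eq:max}
 g(\hat u(\tau))\ge g(u)\quad\text{for the control value $u$ of every extremal at the state }\hat x(\tau),
\end{equation}
for almost all $\tau$. In words, the optimal plan has the highest current utility among all extremals.

We are not aware of a proof or a refutation of the restricted condition (\ref{eq:Shell}), or of an extension of (\ref{eq:max}) to several state variables. The conditions of \cite{Khlopin}, which also apply to a Ramsey model, locate $\hat\psi(0)$ by a normal cone and do not compare extremals with each other. The theory of concave problems \cite{BrockHaurie,CassShell,Rockafellar} describes the optimal extremal, which converges to a saddle point. Conditions (\ref{eq:Shell}) and (\ref{eq:max}), however, are statements about the extremals that miss the saddle point. The study of such paths with several capital goods goes back to \cite{Hahn,ShellStiglitz}, in descriptive growth models.

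This paper considers $n$ Ramsey economies that are linked only by the utility function. Under Assumptions \ref{a:F} and \ref{a:U} below, both conditions hold for every $n$ if the goods are substitutes (Proposition~\ref{p:sub}). If the goods are complements, (\ref{eq:max}) fails unless $n$ explicit numbers coincide (Proposition~\ref{p:comp}). For complements with constant elasticity of substitution (CES) $\sigma$, we find the least possible value of the left side of (\ref{eq:Shell}) (Proposition~\ref{p:Shell}). As a result, (\ref{eq:Shell}) always holds for $\sigma>1$, and for $\sigma<1$ it fails for every technology and suitable utility weights. For $\sigma=1$ and convex marginal products there is a sharp threshold. With Cobb--Douglas technologies having a common exponent, (\ref{eq:Shell}) is necessary for all values of the other parameters exactly when the depreciation rates differ by a factor of at most $\sqrt{e-1}$ (Corollary~\ref{c:e}). Finally, Example~\ref{ex:nonconcave} shows that without concavity both conditions can fail for $n=1$, so that \cite[Corollary 3]{B15} needs an additional hypothesis.

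\section{Statement of the problem}\label{sec:statement}

Let $X=(0,\infty)^n$. Inequalities between vectors are understood componentwise. We consider the problem
\begin{align}
 &\int_0^\infty U(c(t))\dd t\to\max_c,\label{eq:J}\\
 &\dot k_i(t)=F_i(k_i(t))-c_i(t),\quad i=1,\dots,n,\qquad k(0)=k_0\in X.\label{eq:k}
\end{align}
A pair $(k,c)$ satisfying (\ref{eq:k}) is \emph{admissible} if $c$ is locally integrable and $k(t),c(t)\in X$ for all $t\ge0$.

\begin{assumption}\label{a:F}
Each technology $F_i\in C^2(0,\infty)$ satisfies $F_i''<0$, $F_i(0+)=0$, $F_i'(0+)=+\infty$, and $F_i(\bar k_i)=0$ for some $\bar k_i>0$.
\end{assumption}

\begin{assumption}\label{a:U}
The utility $U\in C^2(X)$ has a negative definite Hessian, and $\nabla U$ maps $X$ onto $X$. For some $\eta>0$, the elasticities
$$E_{ij}(\psi)=-\frac{\partial\log d_i}{\partial\log\psi_j}(\psi)$$
of the Frisch demand $d=(\nabla U)^{-1}$ satisfy everywhere
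$$|E_{ij}|\le1/\eta,\qquad E_{ii}\ge\eta,\qquad E_i:=\sum_jE_{ij}\ge\eta .$$
\end{assumption}

The last inequality says that all goods are normal. We call the goods \emph{substitutes} if $E_{ij}\le0$ everywhere for all $i\ne j$. This includes the case $n=1$. We call them \emph{complements} if $n\ge2$ and all $E_{ij}$ are everywhere positive.

The main example is the \emph{CES utility}
\begin{equation}\label{eq:CES}
 U(c)=\frac{C(c)^{1-\theta}}{1-\theta},\qquad C(c)=\Big(\sum_iw_ic_i^{1-1/\sigma}\Big)^{\frac{\sigma}{\sigma-1}},
\end{equation}
where $\theta,\sigma>0$ and the weights $w_i>0$ sum to one. As usual, $U=\log C$ for $\theta=1$, and $C=\prod_ic_i^{w_i}$ in the Cobb--Douglas case $\sigma=1$. The demand is $d_i=(w_iP/\psi_i)^\sigma P^{-1/\theta}$, with the price index $P=(\sum_jw_j^\sigma\psi_j^{1-\sigma})^{1/(1-\sigma)}$, or $P=\prod_j(\psi_j/w_j)^{w_j}$ for $\sigma=1$. Hence
\begin{equation}\label{eq:ECES}
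 E=\sigma\,(I+\beta\,\mathbf 1s^{\top}),\qquad \beta=\frac1{\theta\sigma}-1,\qquad s_i=\frac{w_ic_i^{1-1/\sigma}}{\sum_jw_jc_j^{1-1/\sigma}},
\end{equation}
where $\mathbf 1=(1,\dots,1)^\top$ and $s_i$ are the expenditure shares. Assumption~\ref{a:U} holds, with $E_i=1/\theta$. For $n\ge2$ the goods are substitutes if $\theta\sigma\ge1$ and complements if $\theta\sigma<1$.

Since $U$ lies below an affine function, the integral $J_T(c)=\int_0^TU(c)\dd t$ is well defined in $[-\infty,\infty)$.

\begin{defn}
An admissible pair $(\hat k,\hat c)$ with finite $J_T(\hat c)$ for all $T$ is \emph{overtaking optimal} (OO) if
$$\limsup_{T\to\infty}\big(J_T(c)-J_T(\hat c)\big)\le0$$
for every admissible pair $(k,c)$. It is \emph{weakly overtaking optimal} (WOO) if this holds with $\liminf$ in place of $\limsup$.
\end{defn}

\begin{defn}
A condition is \emph{necessary} for given $U$ and $F=(F_1,\dots,F_n)$ if it holds for every initial state $k_0\in X$ and every WOO pair.
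\end{defn}

\section{Optimality conditions}\label{sec:conditions}

Assumptions \ref{a:F} and \ref{a:U} are in force throughout this section and the appendices. The Hamiltonian is $\lambda U(c)+\sum_i\psi_i(F_i(k_i)-c_i)$. For $\lambda=0$ and $\psi\ne0$ it has no maximum on the open set $X$, so we take $\lambda=1$. Thus an extremal is a solution $(k,\psi):[0,\infty)\to X\times X$ of the system
\begin{equation}\label{eq:PMP}
 \dot k_i=F_i(k_i)-c_i,\qquad \dot\psi_i=-r_i\psi_i,\qquad\text{where } c=d(\psi),\quad r_i=F_i'(k_i).
\end{equation}
Its consumption obeys the Euler equations
\begin{equation}\label{eq:Euler}
 \dot c_i=c_i\sum_jE_{ij}(\psi)\,r_j .
\end{equation}
For $\rho\ge0$ let $\kappa_i(\rho)$ be the root of $F_i'(k)=\rho$. The \emph{golden rule} is the rest point
$$k_i^*=\kappa_i(0),\qquad c_i^*=F_i(k_i^*),\qquad p=\nabla U(c^*).$$
We also use the positive constants
$$\mu_i=-F_i'(\bar k_i),\qquad \Lambda_i=-c_i^*F_i''(k_i^*).$$

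The first statement is of a classical kind, cf.\ \cite{BrockHaurie,Rockafellar}. We prove it so that no hypotheses of general existence theorems have to be checked.

\begin{prop}[Optimal solution]\label{p:opt}
An extremal that converges to $(k^*,p)$ is OO, and it gives the only WOO pair for its initial state. If the goods are substitutes or complements, such an extremal exists for every $k_0\in X$.
\end{prop}
\begin{proof}See Appendix \ref{ap:opt}.\end{proof}

We denote this extremal by $(\hat k,\hat\psi)$ and its consumption by $\hat c$. Admissible capital paths are bounded, so condition (\ref{eq:Shell}) becomes
\begin{equation}\label{eq:Shell2}
 \limsup_{t\to\infty}\langle p,k(t)\rangle\ge\langle p,k^*\rangle\quad\text{for every extremal with }k(0)=k_0 .
\end{equation}
Condition (\ref{eq:max}) becomes $U(\hat c(\tau))\ge U(c(0))$ for every extremal with $k(0)=\hat k(\tau)$.

\begin{prop}[Substitutes]\label{p:sub}
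Let the goods be substitutes. Then every extremal with $k(0)=k_0$ satisfies
$$\psi(t)\ge\hat\psi(t)\quad\text{and}\quad U(c(t))\le U(\hat c(t))\quad\text{for all }t\ge0,$$
and $\liminf_{t\to\infty}k_i(t)\ge k_i^*$ for all $i$. In particular, conditions (\ref{eq:Shell}) and (\ref{eq:max}) are necessary, whatever the dimension $n$.
\end{prop}
\begin{proof}See Appendix \ref{ap:max}.\end{proof}

\begin{prop}[Complements]\label{p:comp}
Let $n\ge2$ and $k_0=k^*$, so that the optimal pair is constant.\\[3pt]
1) If the goods are complements and the numbers $E_i(p)\Lambda_i$ are not all equal, then some extremal with $k(0)=k^*$ has $U(c(0))>U(c^*)$. Thus (\ref{eq:max}) fails at every $\tau$.\\[3pt]
2) If all entries of $E$ are positive at a single price vector, then the same conclusion holds for some technologies satisfying Assumption~\ref{a:F}.
\end{prop}
\begin{proof}See Appendix \ref{ap:max}.\end{proof}

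\begin{cor}[Domain of the maximal utility condition]\label{c:max}
For $n=2$, condition (\ref{eq:max}) is necessary for all technologies if and only if $\partial^2U/\partial c_1\partial c_2\le0$ on $X$. For CES utility and any $n\ge2$, it is necessary for all technologies if and only if $\theta\sigma\ge1$.
\end{cor}
\begin{proof}
The Jacobian of $d$ is the inverse Hessian of $U$. So for $n=2$ both $E_{12}$ and $E_{21}$ have the sign of the mixed derivative of $U$. For CES utility the off-diagonal entries have the sign of $\beta$. Apply Propositions \ref{p:sub} and \ref{p:comp}.
\end{proof}

Condition (\ref{eq:Shell}) tolerates some complementarity. The obstacle to it is the following. Along an extremal, the goods in a set $S$ may be overaccumulated, with consumption tending to zero. This lowers the marginal utility of their complements, whose stocks are then run down as if utility were discounted. For CES utility the resulting discount rate is
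\begin{equation}\label{eq:rho}
 \rho_S=\frac{\beta\sum_{i\in S}w_i\mu_i}{1+\beta\sum_{j\notin S}w_j}\quad\text{if }\sigma=1,\qquad\quad
 \rho_{\{i\}}=\beta\mu_i\quad\text{if }\sigma<1 .
\end{equation}
We set $\rho_\emptyset=0$ for every $\sigma$, and define the point $k^S$ by
$$k^S_i=\bar k_i\quad(i\in S),\qquad k^S_j=\kappa_j(\rho_S)\quad(j\notin S).$$
In particular, $k^\emptyset=k^*$.

\begin{prop}[Exact lower bound for the value of capital]\label{p:Shell}
Let $n\ge2$ and let $U$ be the CES utility with $\theta\sigma<1$. If $\sigma=1$, assume also that all $F_i'$ are convex. Then
\begin{equation}\label{eq:bound}
 \min\ \limsup_{t\to\infty}\langle p,k(t)\rangle=\min_{S\in\mathcal S}\,\langle p,k^S\rangle .
\end{equation}
The minimum on the left is taken over all extremals from all initial states. The family $\mathcal S$ consists of
\begin{enumerate}
\item the empty set alone, if $\sigma>1$;
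\item all subsets of $\{1,\dots,n\}$, if $\sigma=1$;
\item the empty set and all one-element sets, if $\sigma<1$.
\end{enumerate}
Hence (\ref{eq:Shell}) is necessary if and only if $\langle p,k^S-k^*\rangle\ge0$ for all $S\in\mathcal S$.
\end{prop}
\begin{proof}See Appendix \ref{ap:Shell}.\end{proof}

The extremals in (\ref{eq:bound}) are not assumed to converge.

\begin{cor}[Domain of the Arrow--Shell condition]\label{c:Shell}
Let $n\ge2$ and let $U$ be the CES utility.\\[3pt]
1) If $\theta\sigma\ge1$ or $\sigma>1$, then (\ref{eq:Shell}) is necessary.\\[3pt]
2) If $\theta\sigma<1$ and $\sigma<1$, then for every $F$ there are weights $w$ for which (\ref{eq:Shell}) is not necessary.\\[3pt]
3) If $\theta<1$, $\sigma=1$, and all $F_i'$ are convex, then (\ref{eq:Shell}) is necessary for all weights if and only if
\begin{equation}\label{eq:pair}
 (1-\theta)\frac{\mu_i}{\Lambda_j}\le\frac{\bar k_i-k_i^*}{c_i^*}\qquad\text{for all }i\ne j .
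\end{equation}
\end{cor}
\begin{proof}
Part 1) follows from Propositions \ref{p:sub} and \ref{p:Shell}. Up to a common positive factor, $p_i=w_i(c_i^*)^{-1/\sigma}$. In part 2) the point $k^{\{1\}}$ does not depend on $w$, and $k^{\{1\}}_j<k_j^*$ for $j\ne1$. Therefore $\langle p,k^{\{1\}}-k^*\rangle<0$ for small $w_1$.

In part 3) the sign of $\langle p,k^S-k^*\rangle$ is that of
$$D_S=\sum_{i\in S}w_i\frac{\bar k_i-k_i^*}{c_i^*}-\sum_{j\notin S}w_j\frac{k_j^*-\kappa_j(\rho_S)}{c_j^*}.$$
Only nonempty proper subsets $S$ matter. The function $\kappa_j$ is convex and $\kappa_j'(0)=-c_j^*/\Lambda_j$. Let $l\notin S$ have the least $\Lambda_l$. Since $\beta/(1+\beta)=1-\theta$, the second sum is at most
$$\frac{\rho_S}{\Lambda_l}\sum_{j\notin S}w_j\le\frac{1-\theta}{\Lambda_l}\sum_{i\in S}w_i\mu_i .$$
So (\ref{eq:pair}) gives $D_S\ge0$. Conversely, take $w_i=\eps$, give the weight $\eps^2$ to each good other than $i$ and $j$, and give the rest to $j$. Then
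$$D_{\{i\}}=\eps\Big(\frac{\bar k_i-k_i^*}{c_i^*}-(1-\theta)\frac{\mu_i}{\Lambda_j}\Big)+o(\eps),$$
which is negative for small $\eps$ if (\ref{eq:pair}) fails for this pair.
\end{proof}

\begin{cor}[Cobb--Douglas threshold]\label{c:e}
Let $n\ge2$, let $U$ be given by (\ref{eq:CES}) with $\sigma=1$, and let $F_i(k)=a_ik^\alpha-\delta_ik$ with $a_i,\delta_i>0$ and $\alpha\in(0,1)$. Condition (\ref{eq:Shell}) is necessary for all weights if and only if
\begin{equation}\label{eq:threshold}
 (1-\theta)\Big(\frac{\delta_{\max}}{\delta_{\min}}\Big)^2\le\alpha^{-\frac1{1-\alpha}}-1 .
\end{equation}
It is necessary for all weights, all $\theta>0$ and all $\alpha\in(0,1)$ if and only if
$$\delta_{\max}/\delta_{\min}\le\sqrt{e-1}=1.31\ldots$$
\end{cor}
\begin{proof}
For $\theta\ge1$ the goods are substitutes and (\ref{eq:threshold}) is true. For $\theta<1$, note that $F_i'$ is convex and
$$c_i^*=\frac{1-\alpha}{\alpha}\delta_ik_i^*,\quad \bar k_i=\alpha^{-\frac1{1-\alpha}}k_i^*,\quad \mu_i=(1-\alpha)\delta_i,\quad \Lambda_i=\frac{(1-\alpha)^2\delta_i^2}{\alpha}.$$
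These formulas turn (\ref{eq:pair}) into (\ref{eq:threshold}). Finally, $\alpha^{-1/(1-\alpha)}$ exceeds $e$ and tends to $e$ as $\alpha\to1$.
\end{proof}

\begin{rem}
When (\ref{eq:Shell}) is not necessary, we prove its failure for some initial state, not for every one. Proposition~\ref{p:comp} makes no claim about technologies for which all $E_i(p)\Lambda_i$ coincide.
\end{rem}

\section{Examples}\label{sec:examples}

\begin{exmp}[two Ramsey economies with different depreciation]\label{ex:CD}
Consider
$$\int_0^\infty2(c_1c_2)^{1/4}\dd t\to\max,\qquad \dot k_1=12\sqrt{k_1}-6k_1-c_1,\qquad \dot k_2=2\sqrt{k_2}-k_2-c_2 .$$
Here $\sigma=1$, $\theta=\alpha=w_1=w_2=1/2$, $k^*=(1,1)$ and $c^*=(6,1)$, so that $p=p_1\cdot(1,6)$. The Euler equations are
$$\frac{\dot c_1}{c_1}=\frac{3r_1+r_2}{2},\qquad\frac{\dot c_2}{c_2}=\frac{r_1+3r_2}{2}.$$
At $k^{\{1\}}=(4,1/4)$ we have $r=(-3,1)$, so $c_1$ decays at rate $4$ while $c_2$ is stationary. By Appendix~\ref{ap:Shell}, some extremal converges to $k=(4,1/4)$, $c=(0,3/4)$. We check the two conditions.
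\begin{enumerate}
\item For the initial state of this extremal, the left side of (\ref{eq:Shell}) equals $5.5\,p_1$ and the right side equals $7p_1$. The condition rejects the only optimal solution.
\item We have $\Lambda_1=18$ and $\Lambda_2=1/2$, so (\ref{eq:max}) fails for $k_0=k^*$.
\end{enumerate}
For the values $\alpha=0.4$ and $\theta=0.5$ used in the phase diagram of \cite{B15}, the critical ratio of depreciation rates in (\ref{eq:threshold}) is about $2.69$. With these values (\ref{eq:max}) fails as soon as two depreciation rates differ.
\end{exmp}

\begin{exmp}[identical technologies]\label{ex:identical}
Let $F_1(k)=F_2(k)=2\sqrt k-k$, $\sigma=1/2$ and $\theta<2$. Then $k^*=(1,1)$, the vector $p$ is proportional to $w$, and $k^{\{1\}}=(4,(1+\beta/2)^{-2})$.
\begin{enumerate}
\item For $\theta=2/3$ we get $k^{\{1\}}=(4,1/4)$. So (\ref{eq:Shell}) is necessary exactly when $1/5\le w_1\le4/5$.
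\item As $\theta\to0$ and $w_1\to0$, the ratio $\langle p,k^{\{1\}}\rangle/\langle p,k^*\rangle$ tends to zero. So (\ref{eq:Shell}) cannot be saved by any universal positive factor on its right side.
\end{enumerate}
\end{exmp}

\begin{exmp}[one good without concavity]\label{ex:nonconcave}
The mechanism here is the multiplicity of steady states, familiar from \cite{Skiba}. Let $n=1$ and $U=\log c$. Let $F\in C^2[0,\infty)$ vanish at zero, be positive on $(0,\bar k)$ and negative beyond $\bar k$. Suppose that $F$ has a unique global maximum $c^*=F(k^*)$ and a nondegenerate local maximum at the initial state $k_0<k^*$.

For $0<k\le k^*$ let $\gamma(k)\in(0,F(k)]$ be the root of the Keynes--Ramsey equation
$$\log\gamma+F(k)/\gamma-1=\log c^*.$$
Put $\gamma=c^*$ for $k>k^*$, and let $V'=1/\gamma$. Then $\log c+V'(k)(F(k)-c)\le\log c^*$ for all $k,c>0$. Hence
$$J_T(c)\le T\log c^*+V(k_0)-V(k(T)),$$
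with equality for the feedback $\hat c=\gamma(\hat k)$, under which $\hat k$ increases to $k^*$. Differentiating the equation for $\gamma$ shows that this pair is an extremal with $\hat\psi=1/\hat c$.

The pair is WOO. Indeed, if $\limsup k\ge k^*$, the last inequality gives $\liminf(J_T(c)-J_T(\hat c))\le0$. Otherwise $F(k)\le c^*-\eps$ eventually, for some $\eps>0$, and $\log(c/c^*)\le(F(k)-c^*-\dot k)/c^*$ gives $J_T(c)-J_T(\hat c)\to-\infty$. We check the two conditions.
\begin{enumerate}
\item The constant extremal $k\equiv k_0$, $c\equiv F(k_0)$ violates (\ref{eq:Shell}).
\item This rest point is a saddle. Its stable curve provides extremals from all states near $k_0$, with consumption near $F(k_0)>\gamma(k_0)$. So (\ref{eq:max}) fails for all small $\tau$, although the hypotheses stated in \cite[Corollary 3]{B15} hold.
\end{enumerate}
\end{exmp}

\appendix

\section{Proof of Proposition \ref{p:opt}}\label{ap:opt}

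Every admissible pair satisfies
\begin{equation}\label{eq:budget}
 k_i\le K_i:=\max\{k_i(0),\bar k_i\},\qquad \dot k_i\le c_i^*,\qquad \int_t^{t+1}c_i\le K_i+c_i^* .
\end{equation}
In particular $r_i\ge-\gamma$, where $\gamma=\max_j|F_j'(K_j)|$.

For substitutes we use the following comparison. If $m=\min_j\log(\psi_j/\psi_j')$ is nonpositive and is attained at $j=i$, then
\begin{equation}\label{eq:GS}
 d_i(\psi)\ge e^{-\eta m}\,d_i(\psi').
\end{equation}
Indeed, put $q_j=\log(\psi_j/\psi_j')$. Along the segment from $\log\psi'$ to $\log\psi$, the derivative of $\log d_i$ is $-\sum_jE_{ij}q_j\ge-mE_i\ge-\eta m$.

We first prove three lemmas.

\begin{lem}\label{l:verify}
Let the extremal $(\hat k,\hat\psi)$ converge to $(k^*,p)$. Then every admissible pair $(k,c)$, from any initial state, satisfies
\begin{equation}\label{eq:verify}
 \limsup_{T\to\infty}\big(J_T(c)-J_T(\hat c)\big)\le\langle\hat\psi(0),k(0)-\hat k(0)\rangle .
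\end{equation}
The inequality is strict unless $c=\hat c$ almost everywhere.
\end{lem}
\begin{proof}
By concavity, the value loss
$$L=U(\hat c)+\langle\hat\psi,c-\hat c\rangle-U(c)+\sum_i\hat\psi_i\big(F_i(\hat k_i)+F_i'(\hat k_i)(k_i-\hat k_i)-F_i(k_i)\big)$$
is nonnegative, and it is positive where $c\ne\hat c$. System (\ref{eq:PMP}) gives
$$J_T(c)-J_T(\hat c)=-\langle\hat\psi,k-\hat k\rangle\Big|_0^T-\int_0^TL\dd t .$$
The boundary term is bounded, which settles the case $\int_0^\infty L=\infty$. If the integral is finite, it suffices to show that $\liminf k_i\ge k_i^*$ for all $i$. Suppose that $k_i(t_\nu)\le k_i^*-2\eps$ with $t_\nu\to\infty$. By (\ref{eq:budget}), $k_i\le k_i^*-\eps$ on $[t_\nu,t_\nu+\eps/c_i^*]$. On these intervals $L\ge p_i(c_i^*-F_i(k_i^*-\eps))-o(1)$, which contradicts integrability.
\end{proof}

\begin{lem}\label{l:bounds}
Let the goods be substitutes or complements. Along every extremal, $k$ stays in a compact subset of $X$ and $c$ is bounded, uniformly for $k(0)$ in a compact subset of $X$. For substitutes, moreover,
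\begin{equation}\label{eq:liminf}
 \liminf_{t\to\infty}k_i(t)\ge k_i^*,\qquad\liminf_{t\to\infty}\psi_i(t)\ge p_i\qquad\text{for all }i.
\end{equation}
\end{lem}
\begin{proof}
If $k$ stays in a compact subset of $X$, then $|\dot c_i/c_i|\le B$ for some $B$, by (\ref{eq:Euler}). Then (\ref{eq:budget}) gives $c_i\le e^B(K_i+c_i^*)$, and $k,\dot k,c,r$ are Lipschitz in $t$. So for the first claim we need only a positive lower bound on $k$. We use the identity
\begin{equation}\label{eq:ddk}
 \ddot k_i=r_i\dot k_i-\dot c_i .
\end{equation}

\textbf{Complements.} If $r_i>0$, then $\dot c_i/c_i\ge\eta r_i-n\gamma/\eta$. Choose a positive $\underline k<\min_ik_i(0)$ so small that $k_i\le\underline k$ implies $r_i>n\gamma/\eta^2$, and hence $\dot c_i>0$. If $k_i$ fell below $\underline k$, there would be a time with $k_i<\underline k$ and $\dot k_i<0$. By (\ref{eq:ddk}), $\ddot k_i<0$ from then on, and $k_i$ would reach zero in finite time. Thus $k_i\ge\underline k$.

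\textbf{Substitutes, step 1: prices are bounded away from zero.} Put $q_i=\log(\psi_i/p_i)$ and $m=\min_iq_i$. If $q_i(t)=m(t)<0$, then (\ref{eq:GS}) gives at that time
\begin{equation}\label{eq:ddq}
 \ddot q_i=|F_i''(k_i)|\,\dot k_i\le-|F_i''(k_i)|\,c_i^*\,(e^{-\eta m}-1)<0 .
\end{equation}
So on any interval where $m$ is negative, it is locally a minimum of concave functions, and hence concave. If $m(t_2)<\min\{m(t_1),0\}$ for some $t_1<t_2$, concavity forces $m\to-\infty$. Then $\sum_ic_i/c_i^*\ge e^{-\eta m}\to\infty$, contrary to (\ref{eq:budget}). Therefore $\min\{m,0\}$ is nondecreasing. In particular, $\int_0^tr_i=q_i(0)-q_i(t)$ is bounded above.

\textbf{Step 2: the rates $r_i$ are bounded.} Put $R=\max\{0,r_1,\dots,r_n\}$. Since the off-diagonal entries of $E$ are nonpositive,
\begin{equation}\label{eq:R}
 \dot c_i/c_i\ge\eta R-(R-r_i)/\eta .
\end{equation}
Suppose that $R$ has a positive local maximum at a time $t>0$, and $r_i(t)=R(t)$. Then $k_i$ has a local minimum at $t$, whereas (\ref{eq:ddk}) and (\ref{eq:R}) give $\ddot k_i(t)<0$. Hence the maximum of $R$ over any compact interval is attained at an endpoint. It follows that $R$ is eventually monotone and has a limit $R_\infty\in[0,\infty]$. Since $R\le\sum_i(r_i+\gamma)$, step 1 gives $\int_0^tR\le n\gamma t+O(1)$. So $R_\infty<\infty$, and $k$ stays in a compact subset of $X$.

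\textbf{Step 3: the limits.} Suppose that $R_\infty>0$. Choose $i$ and $t_\nu\to\infty$ with $r_i(t_\nu)=R(t_\nu)$. Then $k_i(t_\nu)\to\kappa_i(R_\infty)=\liminf k_i$. As $\ddot k_i$ is bounded, this implies $\dot k_i(t_\nu)\to0$, and so $c_i(t_\nu)\to F_i(\kappa_i(R_\infty))>0$. By (\ref{eq:ddk}), (\ref{eq:R}) and the Lipschitz bounds, there are $a,h>0$ such that $\ddot k_i\le-a$ on $[t_\nu,t_\nu+h]$ for all large $\nu$. Then
$$\limsup_{\nu\to\infty}k_i(t_\nu+h)\le\liminf_{t\to\infty} k_i(t)-ah^2/2,$$
which is impossible. So $R_\infty=0$. This proves the first part of (\ref{eq:liminf}). Together with the endpoint property of step 2, it also gives $R(t)\le R(0)$, which is the required uniform bound.

If the second part of (\ref{eq:liminf}) failed, step 1 would give $m\le-\eps$ for all $t$ and some $\eps>0$. Since $k$ stays in a compact set, (\ref{eq:ddq}) would make $m+at^2$ concave for some $a>0$. Then $m\to-\infty$, contrary to step 1.
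\end{proof}

The next lemma uses the Lyapunov function of \cite{CassShell,Rockafellar}.

\begin{lem}\label{l:N}
Along every extremal the function $N=\langle\psi-p,k-k^*\rangle$ is nondecreasing. If $k$ stays in a compact subset of $X$, and $c$ and $N$ are bounded above, then the extremal converges to $(k^*,p)$.
\end{lem}
\begin{proof}
By (\ref{eq:PMP}),
$$\dot N=\sum_i\psi_i\big(F_i(k_i)+r_i(k_i^*-k_i)-c_i^*\big)+\langle\psi-p,c^*-c\rangle+\sum_ip_i\big(c_i^*-F_i(k_i)\big).$$
All three terms are nonnegative. If $N$ is bounded above, the last one is integrable, and $k\to k^*$ because $k$ is Lipschitz. Since $\ddot k$ is bounded, $\dot k\to0$. Thus $c\to c^*$ and $\psi\to p$.
\end{proof}

\subsection{Main proof}

We use the stable manifold theorem in the following form \cite[Chapter IX]{Hartman}. At a rest point of a $C^1$ vector field, hyperbolic or not, there is a local $C^1$ manifold of initial points of solutions that converge to it. This manifold is tangent to the sum of the generalized eigenspaces with negative real part. In the hyperbolic case every convergent solution eventually lies in it.

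\begin{proof}
The first claim of the proposition follows from Lemma~\ref{l:verify}. Let $X_0$ be the set of initial states of extremals that converge to $(k^*,p)$. It contains $k^*$. We show that it is open and closed in $X$.

\textbf{Linearization.} In the variables $y=k-k^*$ and $\ell_i=\log(c_i/c_i^*)$, the linearization of (\ref{eq:PMP}) at the golden rule is
\begin{equation}\label{eq:lin}
 \dot y_i=-c_i^*\ell_i,\qquad\dot\ell_i=\sum_jE_{ij}(p)F_j''(k_j^*)\,y_j .
\end{equation}
Hence $\ddot\ell=A\ell$, where $A=E(p)\diag(\Lambda)$. Put $b_i=p_ic_i^*$. The matrix
\begin{equation}\label{eq:sym}
 \diag(b)\,E(p)=-\diag(p)\,d'(p)\,\diag(p)
\end{equation}
is symmetric and positive definite. So $A$ is the product of the symmetric positive definite matrices $E(p)\diag(b)^{-1}$ and $\diag(b)\diag(\Lambda)$, and it is diagonalizable with positive eigenvalues. The golden rule is therefore hyperbolic, with a stable manifold of dimension $n$.

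\textbf{Openness.} A convergent extremal eventually lies in the local stable manifold. Transport a small open $n$-dimensional disc of this manifold back to time zero by the flow, and project it to the $k$-space. The resulting map is continuous, and it is injective by Lemma~\ref{l:verify}. By invariance of domain, $X_0$ is open.

\textbf{Closedness.} Let $x^\nu\in X_0$ tend to $x\in X$, with convergent extremals $(k^\nu,\psi^\nu)$. Fix an admissible pair $(k,c)$ that starts at $x/2$, reaches $k^*$ in finite time, and stays there. For instance, consume $F_i(k_i)/2$ while $k_i<k_i^*$ and $2c_i^*$ while $k_i>k_i^*$. Then $J_T(c)\ge TU(c^*)-B$ for some constant $B$. On the other hand,
$$U(c^\nu)-U(c^*)\le\langle p,c^\nu-c^*\rangle\le-\langle p,\dot k^\nu\rangle,$$
so $J_T(c^\nu)\le TU(c^*)+\langle p,x^\nu\rangle$. Now (\ref{eq:verify}) yields
$$\langle\psi^\nu(0),x^\nu-x/2\rangle\le B+\langle p,x^\nu\rangle .$$
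Thus $\psi^\nu(0)\le M\mathbf 1$ for some $M$.

The vectors $c^\nu(0)$ are bounded by Lemma~\ref{l:bounds}, and therefore all $\psi_i^\nu(0)$ are bounded away from zero. For substitutes this follows from (\ref{eq:GS}) with $\psi'=p$. For complements it follows from the inequality $d_i(\psi)\ge d_i(M\mathbf 1)(M/\psi_i)^\eta$, valid for $\psi\le M\mathbf 1$. Passing to a subsequence, let $\psi^\nu(0)\to\psi_0\in X$.

By continuous dependence, the solution of (\ref{eq:PMP}) from $(x,\psi_0)$ inherits the uniform bounds of Lemma~\ref{l:bounds}. Its $\log\psi$ is then Lipschitz, so it exists for all $t\ge0$. Along a convergent extremal $N$ increases to zero, so the limit solution also satisfies $N\le0$. By Lemma~\ref{l:N} it converges, and $x\in X_0$.
\end{proof}

\section{Proofs of Propositions \ref{p:sub} and \ref{p:comp}}\label{ap:max}

\begin{proof}[Proof of Proposition \ref{p:sub}]
The argument follows the maximum principle for cooperative systems of second order equations, cf.\ \cite{ProtterWeinberger}. Put $q_i=\log(\psi_i/\hat\psi_i)$ and $m=\min_iq_i$. By (\ref{eq:liminf}) and $\hat\psi\to p$, we have $\liminf m\ge0$. If $m$ is negative somewhere, it therefore attains a negative global minimum $m(t_1)=q_i(t_1)$. Note that
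$$\dot q_i=F_i'(\hat k_i)-F_i'(k_i).$$
We have $k_i(t_1)=\hat k_i(t_1)$, by $\dot q_i(t_1)=0$ if $t_1>0$, and by the initial condition if $t_1=0$. By (\ref{eq:GS}), $c_i(t_1)>\hat c_i(t_1)$. Hence $k_i<\hat k_i$ and $\dot q_i<0$ just after $t_1$, which contradicts minimality. So $\psi\ge\hat\psi$.

Since the Jacobian of $d$ is symmetric,
$$\frac{\partial}{\partial\psi_j}U(d(\psi))=\sum_i\psi_i\frac{\partial d_j}{\partial\psi_i}=-d_jE_j<0 .$$
Thus $U(c(t))\le U(\hat c(t))$. Every tail of the optimal extremal converges to the golden rule, and so it is the optimal extremal for its own initial state. This gives (\ref{eq:max}) for all $\tau$. The claim about $k$, and with it (\ref{eq:Shell2}), follows from (\ref{eq:liminf}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:comp}]
1) All entries of the matrix $A$ are positive. By Perron's theorem its largest eigenvalue $\omega^2$, $\omega>0$, is simple and has positive right and left eigenvectors $v$ and $\pi$. We normalize them by $\langle\pi,v\rangle=1$. The symmetry of (\ref{eq:sym}) gives
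$$(b^\top A)_j=b_j\,E_j(p)\,\Lambda_j .$$
By hypothesis, $b$ is not a left eigenvector of $A$. So $b$ and $\pi$ are linearly independent, and we can choose $\xi$ with
$$\langle b,\xi\rangle>0>\langle\pi,\xi\rangle .$$
The solution of (\ref{eq:lin}) with $y(0)=0$ and $\ell(0)=\xi$ has $\dot\ell(0)=0$. Hence
$$\ell(t)=\cosh(\omega t)\,\big(\langle\pi,\xi\rangle v+o(1)\big),\qquad t\to\infty .$$
Fix $T$ so large that $\ell(T)<0$ and $y(T)>y(t)$ for all $t\in[0,T)$.

Consider the solution of (\ref{eq:PMP}) with $k(0)=k^*$ and $c_i(0)=c_i^*e^{\eps\xi_i}$. As $\eps\to0$, the functions $(k_i-k_i^*)/\eps$ and $\eps^{-1}\log(c_i/c_i^*)$ converge in $C^1[0,T]$ to this linear solution. So for small $\eps>0$
\begin{equation}\label{eq:atT}
 c(T)<c^*,\qquad\dot k(T)>0,\qquad k(T)>k(t)\quad\text{for all }t\in[0,T).
\end{equation}
Also $U(c(0))=U(c^*)+\eps\langle b,\xi\rangle+o(\eps)>U(c^*)$.

At time $T$ the solution lies in the region $\{k>k^*,\ c<c^*\}$. There all $r_j$ are negative, so all $c_i$ decrease, by (\ref{eq:Euler}). No $k_i$ can come down to $k_i^*$, where we would have $\dot k_i=c_i^*-c_i>0$. So the solution remains in the region. Since $k$ stays in a compact set and $\log\psi$ is Lipschitz, it exists for all $t\ge0$ and is the required extremal.

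2) Let all entries of $E(p)$ be positive for some $p\in X$. Choose technologies with $c^*=d(p)$ for which the numbers $E_i(p)\Lambda_i$ are not all equal. The argument up to (\ref{eq:atT}) uses the signs of $E$ only at $p$. So it gives a solution on $[0,T]$ that satisfies (\ref{eq:atT}) and $U(c(0))>U(c^*)$. We now change the technologies beyond the points $x_i=k_i(T)$.

Fix $\chi>\max_i|F_i'(x_i)|$ and $0<\zeta<\chi\eta^2/n$. By Assumption~\ref{a:U}, at any prices,
\begin{equation}\label{eq:equalrates}
 \sum_jE_{ij}r_j\le-\eta\chi+n\zeta/\eta<0\qquad\text{if all }r_j\in[-\chi-\zeta,-\chi].
\end{equation}
Given $h>0$, redefine $F_i$ on $(x_i,\infty)$, keeping Assumption~\ref{a:F}, so that $F_i'(x_i+h)=-\chi$ and $F_i'>-\chi-\zeta$ everywhere. By (\ref{eq:atT}), this changes neither the golden rule nor the solution on $[0,T]$.

The bounds on $r$ near time $T$, and hence those on $\dot c$ and $\ddot k$, do not depend on $h$. So there is $T'>T$, independent of $h$, such that on $[T,T']$
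$$\dot k_i\ge\tfrac12\dot k_i(T),\qquad c_i\le F_i(x_i)-\tfrac12\dot k_i(T).$$
For small $h$, the solution at time $T'$ lies in the region where $k_i>x_i+h$ and $c_i<F_i(x_i+h)$ for all $i$. There all $c_i$ decrease, by (\ref{eq:equalrates}). As in part 1), the solution stays in the region forever and is an extremal.
\end{proof}

\section{Proof of Proposition \ref{p:Shell}}\label{ap:Shell}

\begin{proof}
Here $\beta>0$. Put $\bar r=\sum_js_jr_j$. By (\ref{eq:ECES}) and (\ref{eq:Euler}), an extremal together with its expenditure shares solves
\begin{equation}\label{eq:ext}
 \dot k_i=F_i(k_i)-c_i,\qquad\dot c_i=\sigma c_i\,(r_i+\beta\bar r),\qquad\dot s_i=(\sigma-1)\,s_i\,(r_i-\bar r).
\end{equation}
We regard (\ref{eq:ext}) as a $C^1$ system in the independent variables $(k,c,s)$. It is defined also where some $c_i$ vanish.

\textbf{Lower bound.} By Lemma~\ref{l:bounds}, the $\omega$-limit set of an extremal in this system is nonempty, compact and invariant. It contains a minimal nonempty compact invariant set $\mathcal M$, and
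$$\limsup_{t\to\infty}\langle p,k(t)\rangle\ge\max_{\mathcal M}\,\langle p,k\rangle .$$
Each set $\{c_i=0\}$ is closed and invariant. By minimality, each $c_i$ either vanishes identically on $\mathcal M$ or is bounded away from zero there. Let $S$ be the set of indices of the first kind. For $i\in S$ we have $F_i(k_i)=\dot k_i=0$ at the points of $\mathcal M$ where $k_i$ is largest or smallest. Thus
$$k_i=\bar k_i\quad\text{and}\quad r_i=-\mu_i\quad\text{on }\mathcal M,\qquad i\in S.$$

If $S$ contains all indices, then $k>k^*$ on $\mathcal M$. If $S$ is empty, the formula for $s$ in (\ref{eq:ECES}) holds on $\mathcal M$ by continuity. An orbit in $\mathcal M$ is then an extremal with bounded $N$, and by Lemma~\ref{l:N} the set $\mathcal M$ contains a point with $k=k^*$. In both cases $\max_{\mathcal M}\langle p,k\rangle\ge\langle p,k^\emptyset\rangle$. Now let $S$ be a nonempty proper subset.

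\emph{Case $\sigma>1$.} The identities $s_iw_jc_j^{1-1/\sigma}=s_jw_ic_i^{1-1/\sigma}$ pass to the limit. Hence $s_i=0$ on $\mathcal M$ for $i\in S$, and the other shares are those of the CES problem that contains only the goods $j\notin S$, with renormalized weights. These components of an orbit in $\mathcal M$ form an extremal of the smaller problem, with $k$ and $c$ in a compact subset of its open orthant. By Lemma~\ref{l:N}, $k_j\to k_j^*$ for $j\notin S$. So $\mathcal M$ contains a point with $k\ge k^*$.

\emph{Case $\sigma<1$.} Now the identities $s_iw_jc_i^{1/\sigma-1}=s_jw_ic_j^{1/\sigma-1}$ pass to the limit, and they give $s_j=0$ on $\mathcal M$ for $j\notin S$. Let $i\in S$ have the largest $\mu_i$. Then $\bar r\ge-\mu_i$ on $\mathcal M$. For $j\notin S$, take a point of $\mathcal M$ where $k_j$ is smallest. There $\dot k_j=0$ and $\ddot k_j\ge0$, so $\dot c_j\le0$ by (\ref{eq:ddk}). Since $c_j>0$, this means that
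$$r_j\le-\beta\bar r\le\beta\mu_i .$$
Hence $k_j\ge\kappa_j(\beta\mu_i)$ on $\mathcal M$, and therefore $k\ge k^{\{i\}}$ on $\mathcal M$.

\emph{Case $\sigma=1$.} Here $s=w$. We use time averages, as is customary for Lotka--Volterra systems \cite{HofbauerSigmund}. Take an orbit in $\mathcal M$ and times $T_\nu\to\infty$ for which the averages of all $k_j$ and $r_j$ over $[0,T_\nu]$ converge. Denote the limits by square brackets. For $j\notin S$ the function $\log c_j$ is bounded, so (\ref{eq:ext}) gives $[r_j]=\rho$, where $\rho=-\beta[\bar r]$. Consequently
$$\rho=\beta\sum_{i\in S}w_i\mu_i-\beta\rho\sum_{j\notin S}w_j,$$
that is, $\rho=\rho_S$. Jensen's inequality gives $F_j'([k_j])\le[r_j]=\rho_S$, and so $[k_j]\ge\kappa_j(\rho_S)$. Therefore
$$\max_{\mathcal M}\,\langle p,k\rangle\ge\langle p,[k]\rangle\ge\langle p,k^S\rangle .$$

\textbf{Attainment.} We show that for each $S\in\mathcal S$ some extremal has $k(t)\to k^S$. For $S=\emptyset$ take the golden rule. Let $S\ne\emptyset$, so that $\sigma\le1$. In the first two groups of equations (\ref{eq:ext}), express $s$ through $c$ by (\ref{eq:ECES}), and substitute $c_i=|z_i|^a$ for $i\in S$. The equations for these $c_i$ are replaced by
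$$\dot z_i=\frac{\sigma}{a}\,z_i\,(r_i+\beta\bar r),\qquad i\in S .$$
Here $a>1$. If $\sigma<1$ and $S=\{i\}$, we also require $a(1/\sigma-1)>1$. In that case the ratios $s_j/s_i=(w_j/w_i)(|z_i|^a/c_j)^{1/\sigma-1}$, $j\ne i$, are $C^1$ functions that vanish at $z_i=0$. So in both cases we obtain a $C^1$ system near the point
$$k=k^S,\qquad z=0,\qquad c_j=F_j(k_j^S)>0\quad(j\notin S).$$
By (\ref{eq:rho}), $\beta\bar r=-\rho_S$ at this point, and so it is a rest point.

Each coordinate $z_i$ is a left eigenvector of the Jacobian there, with the negative eigenvalue $-\sigma(\mu_i+\rho_S)/a$. It therefore vanishes on all generalized eigenspaces with nonnegative real part. Hence the projection to $z$ maps the stable subspace onto $\mathbb R^S$, and the local stable manifold contains points, arbitrarily close to the rest point, with $z_i>0$ for all $i\in S$. The solution from such a point keeps $z>0$ and converges to the rest point. It is an extremal with $k(t)\to k^S$.

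This proves (\ref{eq:bound}). The last claim of the proposition follows from Proposition~\ref{p:opt} and (\ref{eq:Shell2}).
\end{proof}

\end{document}
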